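# Submodularity of Data Source Selection in Federated Learning: A One-Variable Convexity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server with a limited budget has to choose which data sources to train on. Zhang et al. justify choosing greedily by a theorem that the reduction in generalization error is monotone and submodular. The theorem concerns equally sized Gaussian sources with a common mean and variances within a factor 3/2. Its proof starts from the error formula for mean estimation under squared loss and estimates first and second differences separately. We derive that formula directly and obtain both properties, on nonempty sets of sources, from the sign of a single second derivative. We also settle the empty set, which the original proof does not treat. The properties extend to it exactly when the error assigned to the initial model reaches an explicit threshold, and without this condition the statement is false.

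**Keywords:** Federated learning · Data source selection · Submodularity · Convexity

## 1 Introduction

In federated learning [4], a server builds one model by aggregating models that data owners train locally. When only some owners can be recruited, the server faces a subset selection problem. If the value of a subset is monotone, submodular and zero on the empty set, greedy selection under a cardinality constraint attains at least a $1-1/e$ fraction of the optimum [5]. It is therefore useful to understand why a learning objective has these properties.

Two lines of earlier work are relevant. The first studies objectives that come from the optimization process. Balakrishnan et al. [1] maximize a facility location function on client gradients, and Ye et al. [7] bound the submodularity ratio of a client selection objective. The second studies the generalization error itself. Yagli et al. [6] bound this error by mutual information and compute it exactly for Gaussian mean estimation. Building on their work, Zhang et al. [8, Theorem 1] show that its reduction is monotone and submodular when the sources have equal sizes, a common mean and variances within a factor 3/2. Theirs is the only earlier proof that we know of. It needs a separate estimate for each property, and the second estimate succeeds through a cancellation between two quadratic polynomials.

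We give a simpler proof. The submodular inequality for two new sources depends on their variances only through the sum, so the two may be replaced by identical average sources. The inequality then says that the error is convex in the number of sources added. The results, all in the Gaussian setting above, are as follows.

- We prove monotonicity and submodularity on nonempty sets from one convexity check. Monotonicity needs no estimate of its own, because a bounded convex function on $[0,\infty)$ cannot increase. This covers every case treated in [8] with the same constant 3/2, and the proof relies on no cited result.
- We give a necessary and sufficient condition for the two properties to hold on all sets, including the empty one.
- We read off from the same derivative that no constant larger than 3/2 works for federations of every size.

## 2 Problem Statement

### 2.1 Data Source Selection in Federated Learning

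Let $\mathcal F=\{P_1,\dots,P_N\}$ be a federation with $N\ge2$. Source $P_i$ holds $n_i$ samples from a distribution $\pi_i$ on $\mathbb R^d$, and all samples are independent. A model $\omega\in\mathbb R^d$ has loss $\|\omega-x\|^2$ on a sample $x$. Write $L_{\pi_i}(\omega)$ for its expected loss under $\pi_i$, and $L_{P_i}(\omega)$ for its average loss on the samples of $P_i$. The local model $\omega_i$ is the minimizer of $L_{P_i}$, namely the local sample mean.

For a nonempty $F\subseteq\mathcal F$, put $n_F=\sum_{P_i\in F}n_i$. The aggregated model and its *expected generalization error* are

$$
\omega_F=\sum_{P_i\in F}\frac{n_i}{n_F}\,\omega_i,
\qquad
h(F)=\sum_{P_i\in F}\frac{n_i}{n_F}\,\mathbb E\big[L_{\pi_i}(\omega_F)-L_{P_i}(\omega_F)\big].
$$

This is the model of [6, Example 2], applied to the selected sources. Zhang et al. write $L_g(\pi,\omega_F)$ for $h(F)$. They leave the loss and the normalization over $F$ implicit, but the formula on which their proof operates is exactly this model's formula, Eq. (3) below.

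Let $h(\emptyset)=L_0$ be the error assigned to the initial model $\omega_0$. Its value is not fixed in [8], so we allow any real number. The evaluation function is

$$
g(F)=L_0-h(F), \tag{1}
$$

and the selection problem is to maximize $g(F)$ subject to $|F|\le c$. We abbreviate $F\cup\{P_i\}$ to $F+i$. The marginal benefit of $P_i\notin F$ is

$$
\Delta(P_i|F)=g(F+i)-g(F)=h(F)-h(F+i).
$$

**Definition 1.** *The function $g$ is monotone if $\Delta(P_i|F)\ge0$, and submodular if $\Delta(P_i|F)\ge\Delta(P_i|F')$, for all $F\subseteq F'\subseteq\mathcal F$ and $P_i\notin F'$. It has these properties on nonempty sets if the inequalities hold whenever $F\ne\emptyset$.*

### 2.2 Submodularity Analysis of Data Source Selection

The hypotheses below are those of [8, Theorem 1]. Part (a) contains everything established by the proof in [8], and part (b) decides the remaining case.

**Theorem 1.** *In the model of Sec. 2.1, suppose that $n_i=n$ and $\pi_i=\mathcal N(\nu,\sigma_i^2I_d)$ for every $i$, and that $\sigma_i^2-\sigma_j^2\le\frac12\sigma_j^2$ whenever $i\ne j$.*

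*(a) For every $L_0$, the function $g$ is monotone and submodular on nonempty sets.*

*(b) It is monotone and submodular on all subsets of $\mathcal F$ if and only if*

$$
L_0\ \ge\ \frac{3d}{2n}\max_{i\ne j}\,(\sigma_i^2+\sigma_j^2). \tag{2}
$$

*Proof.* Put $a_i=2d\sigma_i^2/n$. Fix a nonempty $F$, and let $k=|F|$ and $S=\sum_{P_i\in F}a_i$.

We begin by computing $h(F)$. Translate so that $\nu=0$. Let $x$ be a sample held by $P_i\in F$, and let $x'$ be a fresh draw from $\pi_i$. Since $\omega_F$ is the mean of $kn$ independent centered samples, one of which is $x$,

$$
\mathbb E\|\omega_F-x'\|^2-\mathbb E\|\omega_F-x\|^2
=2\,\mathbb E\langle\omega_F,x\rangle
=\frac{2\,\mathbb E\|x\|^2}{kn}=\frac{a_i}{k}.
$$

Averaging over the $kn$ samples gives

$$
h(F)=S/k^2. \tag{3}
$$

(a) For $0\le b\le\frac{3S}{2k}$, the function $f_b(t)=\dfrac{S+bt}{(k+t)^2}$ is convex on $[0,\infty)$, because

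$$
f_b''(t)=\frac{(6S-4bk)+2bt}{(k+t)^4}\ \ge\ 0. \tag{4}
$$

Being convex and bounded on $[0,\infty)$, it is also nonincreasing. By hypothesis, each $a_i$ is at most $\frac32$ times the average $S/k$. So $b$ may be any $a_i$, or the mean of two of them.

For $P_i\notin F$, take $b=a_i$. By Eq. (3),

$$
h(F+i)=f_b(1)\le f_b(0)=h(F),
$$

which is monotonicity. For distinct $P_i,P_j\notin F$, take $b=(a_i+a_j)/2$. By Eq. (3) and convexity,

$$
h(F+i)+h(F+j)=2f_b(1)\le f_b(0)+f_b(2)=h(F)+h(F+i+j). \tag{5}
$$

This says $\Delta(P_i|F)\ge\Delta(P_i|F+j)$. Adding the members of $F'\setminus F$ one at a time gives submodularity.

(b) For $i\ne j$, Eq. (3) gives

$$
\Delta(P_i|\emptyset)-\Delta(P_i|\{P_j\})=L_0-\tfrac34(a_i+a_j).
$$

Condition (2) says exactly that all these differences are nonnegative, so it is necessary. If it holds, then (a) gives $\Delta(P_i|\emptyset)\ge\Delta(P_i|\{P_j\})\ge\Delta(P_i|F')\ge0$ whenever $P_j\in F'$ and $P_i\notin F'$. These are the inequalities missing from (a). ∎

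## 3 Evaluation

We now compare the argument with the earlier one and examine its assumptions. Nothing in this section is needed for Theorem 1.

### 3.1 Comparison with the Original Proof

**Steps Removed.** The proof in [8] quotes a two-sided mutual information bound and then states Eq. (3) without a derivation. For monotonicity, it bounds a first difference by a rational function of $k$ and the extreme variances. For submodularity, it expands a second difference, bounds it by the extreme variances again, and collects terms over the denominator $k^2(k-1)(k+1)^2n$. The sign then comes from the cancellation

$$
\tfrac23(6k^2-2)-(4k+2)(k-1)=2k+\tfrac23 .
$$

In our proof, Eq. (4) replaces both estimates, and the variance hypothesis enters once, as $4bk\le6S$. No information theory appears. After Eq. (3) the learning model plays no further role, so the simplification applies equally if that formula is taken as given, as it is in [8].

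**Known Ingredients.** Eq. (3) is due to Yagli et al. [6, Lemma 3]. Our derivation of it is the classical covariance identity for the optimism of the training error (see Efron [2]). The reduction of submodularity to two added elements is standard [5], as is the fact that a concave function of $|F|$ is submodular [3]. The latter fact does not apply directly, since $g$ depends on more than $|F|$. Our contribution is to recover a one-variable problem by averaging the two added sources, and to obtain monotonicity from the same convexity.

### 3.2 Necessity of the Assumptions

**Initial Model.** The proof in [8] assumes $|F|>1$, and $L_0$ cancels from every difference it considers. The statement in [8] carries no such restriction, and read literally it needs a correction. A fixed, data-independent $\omega_0$ has expected generalization error $L_0=0$. For $\sigma_i>0$ this gives $g(\{P_i\})=-a_i<0=g(\emptyset)$, so $g$ is not monotone. Part (b) identifies all values of $L_0$ for which the unrestricted statement is true.

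Condition (2) is mild if the untrained model is instead charged its whole expected loss. In that case $L_0\ge d\min_i\sigma_i^2$, while the right side of (2) is at most $\frac{9d}{2n}\min_i\sigma_i^2$. Hence (2) holds for all $n\ge5$.

**Variance Ratio.** Let $r>3/2$ and choose an integer $k>2r/(2r-3)$. Let $F$ consist of $k$ sources with $a_\ell=1$, and take two more with $a_i=a_j=r$. With $S=k$ and $b=r$, the numerator in Eq. (4) is $(6-4r)k+2rt$, which is negative on $[0,2]$. Thus $f_b$ is strictly concave there, and the inequality in Eq. (5) is strictly reversed. The constant 3/2 therefore cannot be increased uniformly in $N$, even on nonempty sets.

## 4 Conclusion

For mean estimation from equally sized Gaussian sources with a common mean and variances within a factor 3/2, the generalization error of a nonempty selection is convex in the number of identical sources added to it. This one fact yields both the monotonicity and the submodularity proved by Zhang et al., and it explains their constant. The two properties extend to the empty set precisely under condition (2).
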